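\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Eg}{\mathbb{E}_{\mathrm g}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\fnorm}[1]{\|#1\|_F}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\title{Global Convergence of Streaming Subspace Learning\\ with Missing Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GROUSE is the standard streaming algorithm for learning a $k$-dimensional subspace of $\reals^d$ from vectors of which only $r$ attributes are observed. Its global convergence with missing attributes has remained open. We prove it, with no warm start, regularization or sample splitting. Up to logarithmic factors, for incoherent and well-conditioned data, $k$ attributes per example and $dk$ attributes in total suffice. On noisy low-rank data the error is then optimal up to a constant, even among learners that choose which attributes to observe.
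\end{abstract}

\section{Introduction}

Sensor networks, traffic monitors and recommender systems produce long streams of vectors that lie close to a low-dimensional subspace. Most entries of each vector are missing, and the subspace has to be estimated as the vectors arrive \citep{bcl}.

We use the formulation of \citet{gonen}. The learner receives i.i.d.\ copies of a random vector $x\in\reals^d$ and returns a rank-$k$ orthogonal projection $\Pi$, where $1\le k<d$. Its excess loss is
\[
\err(\Pi)=\bE\|x-\Pi x\|^2-\min_{\Pi'}\bE\|x-\Pi'x\|^2 ,
\]
with the minimum taken over rank-$k$ projections. In the \emph{passive} model each attribute is revealed independently with probability $p=r/d$. In the \emph{active} model the learner picks $r$ attributes of each example. The factor by which the sample size must grow relative to $r=d$ is called the price of partial information.

There are two families of passive algorithms. The first replaces the missing attributes by zeros and corrects the bias of the resulting covariance estimate. POPCA, which \citet{gonen} proved to be worst-case optimal, is of this kind. Such methods are well understood, but the random masks act on them as noise, so their error decays only polynomially even when the data lie exactly in a subspace. The second family fits each example to the current subspace by least squares and uses the residual to correct the subspace. It includes GROUSE \citep{bnr} and PETRELS \citep{petrels}, which are widely used and are observed to converge rapidly from a random start. \citet{gonen} pointed out the absence of formal guarantees for PETRELS, and the situation for GROUSE is similar. To our knowledge, neither has been proved to find the subspace from a cold start when attributes are missing. In this paper we give such a proof for GROUSE.

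\subsection{Our Contribution}

We consider examples $x=s+\sigma z$, where $z$ is standard Gaussian. The signal $s$ has an arbitrary distribution with $C=\bE[ss^\top]\preceq I$ and $\|s\|_\infty^2\le\mu k/d$, and the noise satisfies $\sigma^2\le\mu k/d$. A condition on $\|s\|_\infty$ cannot be avoided, since sparse signals force a price of $(d/r)^2$ in the passive model \citep{gonen}. Suppose that the budget $r$ and the sample size $m$ satisfy
\[
r\ge\mu k\cdot\mathrm{polylog},\qquad m\ge\frac dr\cdot\mu k\cdot\mathrm{polylog},
\]
where $\mathrm{polylog}$ is a fixed power of $\gamma^{-1}\log(dm/\sigma)$ and $\gamma\in(0,1]$ is a parameter.

Our first result (Theorem~\ref{thm:global}) is that for every $\sigma>0$ and \emph{every} incoherent starting point, GROUSE reaches excess loss $\gamma k$ with high probability. No eigengap is needed, and the start may be orthogonal to the target.

Next, suppose that $C$ has rank $k$ and that its nonzero eigenvalues are at least $\gamma$. Then the expected excess loss is
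\[
O\left(\frac dr\cdot\frac{\sigma^2dk}{\gamma^2m}\right),
\]
with no logarithmic factor (Theorem~\ref{thm:rate}). For constant $\gamma$ this matches a lower bound that also holds for active learners (Theorem~\ref{thm:lower}). The price of partial information is therefore $\Theta(d/r)$, and one passive pass with $O(dk)$ memory attains it.

The requirements depend on $1/\sigma$ only through its logarithm, so noiseless data can be handled by adding a negligible amount of noise. In the isotropic noiseless model, in which GROUSE has usually been studied, even this is unnecessary: a random start suffices (Theorem~\ref{thm:noiseless}). In both cases $\mu dk\cdot\mathrm{polylog}(d/\epsilon)$ observed attributes give excess loss $\epsilon$ for constant $\gamma$. For comparison, the subspace has $k(d-k)$ degrees of freedom.

The proof meets two difficulties. The iterates must remain incoherent, and this turns out to follow from a deterministic one-step inequality. The more serious difficulty is that least squares makes the update biased. The bias depends on the iterate and may be far larger than the initial overlap with the target, so analyses of the power method do not apply. Arguments that escape one saddle point at a time lose a factor of $k$ or more. We show instead that an inverse polylogarithmic \emph{fraction} of the most unstable directions escapes in each stage. The reason is that a direction which stayed trapped would make the algorithm exponentially sensitive to a change in the data that is too small to be detected statistically.

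\subsection{Related Work}

\citet{bw} analyzed GROUSE with missing attributes in a small neighborhood of the solution. They proved an expected improvement per step under an incoherence assumption on the residuals. \citet{zb1} proved global convergence for fully observed data, a case in which GROUSE is equivalent to Oja's algorithm \citep{balzano22}. For undersampled data, \citet{zb2} obtained per-step guarantees and left global convergence open. \citet{wel} derived limiting differential equations for GROUSE and PETRELS as $d\to\infty$ with $k$ and $p$ fixed. These show progress only when the initial overlap does not vanish. \citet{sar} proved global convergence for $k=1$ with adaptively chosen linear measurements.

Global guarantees are known for streaming methods whose update is linear in the iterate \citep{mcj,desa,al}. With missing attributes these belong to the first family above; see \citet{zws} for the limitations of that family at low noise. \citet{jkn} analyzed stochastic gradient descent for matrix completion from a warm start. Batch methods complete incoherent matrices from nearly the optimal number of entries \citep{recht,cly}, and nuclear norm minimization has recently been shown to attain the optimal order \citep{hariri,yan}. Our results do not improve on these counts. They show that the same order, up to logarithms, is reached by a plain streaming update that sees each example once.

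We borrow several ideas. Lemma~\ref{lem:leverage} is a form of the energy inequality for the LMS filter \citep{hsk}. Comparing two nearby trajectories at a saddle point is due to \citet{jin}, who perturb the iterate and conclude that the objective decreases. We perturb the data distribution and reach a conclusion about each direction separately. The backward recursion in Appendix~\ref{app:noiseless} is the graph transform of stable manifold theory.

\section{The General Setting}

We first describe the algorithm and then prove that it converges globally for an arbitrary spectrum. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\inner{A,B}=\tr(A^\top B)$, and $P^\perp=I-P$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For matrices, $O(\cdot)$ refers to the spectral norm.

\subsection{Grassmannian Rank-One Update Subspace Estimation (GROUSE)}

Algorithm~\ref{alg} is the update of \citet{bnr}. It stores one $d\times k$ matrix and takes expected time $O(dk+rk^2)$ per example.

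\begin{algorithm}
\caption{GROUSE}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $U_0\in\reals^{d\times k}$ with orthonormal columns, step sizes $\eta_t$
\FOR{$t=0$ \TO $m-1$}
\STATE observe $x_t$ on a set $\Omega_t$ of attributes
\STATE let $w$ be the least-norm minimizer of $\sum_{i\in\Omega_t}(x_t-U_tw)_i^2$, and let $\hat x=U_tw$
\STATE let $\rho$ equal $x_t-\hat x$ on $\Omega_t$ and zero elsewhere, and let $\theta=\eta_t\|\rho\|\|w\|$
\STATE $U_{t+1}=U_t+\Big((\cos\theta-1)\frac{\hat x}{\|\hat x\|}+\sin\theta\,\frac{\rho}{\|\rho\|}\Big)\frac{w^\top}{\|w\|}$ \quad (no change if $\theta=0$)
\ENDFOR
\STATE return $U_mU_m^\top$
\end{algorithmic}
\end{algorithm}

We work with the projections $P_t=U_tU_t^\top$. The unit vectors $a=\hat x/\|\hat x\|$ and $b=\rho/\|\rho\|$ lie in the ranges of $P$ and $P^\perp$, respectively, and a step replaces $P$ by
\begin{equation}\label{eq:step}
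P^+=P+\sin\theta\cos\theta\,(ba^\top+ab^\top)+\sin^2\theta\,(bb^\top-aa^\top).
\end{equation}
We will compare the iterates with Oja's flow $\dot P=G(P)$, where
\[
G(P)=\Gamma+\Gamma^\top,\qquad \Gamma=\Gamma(P)=P^\perp CP .
\]

\subsection{Analysis of GROUSE}

Let $x=s+\sigma z$, where $s$, $z\sim N(0,I_d)$ and the mask $\Omega$ are independent, and $C=\bE[ss^\top]\preceq I$. If $\Pi^\star$ projects onto $k$ leading eigenvectors of $C$, then $\err(P)=\inner{C,\Pi^\star-P}$. We assume that, for some $\mu\ge1$,
\begin{equation}\label{eq:flat}
\|s\|_\infty^2\le\nu\ \text{ almost surely},\qquad \sigma^2\le\nu,\qquad \max_i(P_0)_{ii}\le\nu,\qquad\text{where }\nu=\frac{\mu k}d .
\end{equation}
For example, any $k$ columns of the discrete cosine transform give a valid start when $\mu\ge2$. A Gaussian signal on an incoherent subspace is covered after a truncation, at the cost of a logarithmic factor in $\mu$.

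Fix $\gamma\in(0,1]$ and a large absolute constant $c_0$. Let $m$ be a multiple of $4$, and put $\ell=\lceil(c_0/\gamma)\log(dm/\sigma)\rceil$. Our requirements and step sizes are
\begin{equation}\label{eq:sizes}
r\ge\mu k\,\ell^{120},\qquad m\ge\frac dr\,\mu k\,\ell^{120},\qquad
\eta_t=\frac{h_t}p,\qquad \frac1{h_t}=\frac m{\ell^{20}}+\frac\gamma4\Big(t-\frac m2\Big)_+ .
\end{equation}
The exponents are chosen to keep the proof simple and have not been optimized.

\begin{theorem}\label{thm:global}
Let $\sigma>0$, and assume \eqref{eq:flat} and \eqref{eq:sizes}. With probability at least $1-e^{-\ell/4}$, we have $\err(P_t)\le\gamma k$ for all $m/2\le t\le m$.
\end{theorem}

The rest of this section proves the theorem. We use the parameters
\[
\omega=\ell^{-3},\quad q=\ell^4,\quad \tau=\ell^{-28},\quad \delta=\ell^{-45},\quad \bar\nu=\ell^{22}\nu,\quad N=8\ell\nu d,\quad h=h_0 .
\]
By \eqref{eq:sizes},
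\begin{equation}\label{eq:small}
\bar\nu/p\le\ell^{-8}\delta^2,\qquad h\le hN/p\le\delta^2,\qquad \sigma^2\le p,\qquad 1/p\le d,\qquad \ell\le m .
\end{equation}
Hidden constants never depend on $c_0$, which is chosen last. In particular, $\ell$ exceeds any absolute constant that we meet. The \emph{duration} of a set of steps is the sum of their $h_t$, so the whole run has duration at most $\ell^{20}$. A projection is \emph{flat} if its diagonal entries are at most $\bar\nu$.

\subsubsection{A single step}

Let $B=C^{1/2}$, and let $R$ be the diagonal matrix with $R_{ii}=\mathbf 1[i\in\Omega]/p$. Given flat rank-$k$ projections $P,P'$, put $W=[P,\,P',\,B]\in\reals^{d\times3d}$. We call a step \emph{good} if
\[
\|W^\top(R-I)W\|\le\delta,\qquad |\Omega|\le2r,\qquad \|z\|_\infty^2\le\ell .
\]
When only one trajectory is considered, we take $P'=P$. We write $\Eg[\,\cdot\,]$ for the expectation, over one step, of a quantity multiplied by the indicator that the step is good.

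The next lemma says that the mean step is close to Oja's flow, and that so is its dependence on the iterate and on the data. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $P,P'$ be flat. Step $t$ is good with probability at least $1-e^{-\ell/3}$, even if $\delta$ is replaced by $\delta/4$ in the definition. Moreover:
\begin{enumerate}
\item[(a)] A good step has $\theta\lesssim\delta^2$ and $\eta_t\|\hat x\|^2\le1/2$. Also,
\[
\|\Eg[P^+-P]-h_tG(P)\|\lesssim h_t\delta,\qquad \|\Eg(P^+-P)^2\|\lesssim h_t\delta^2 .
\]
\item[(b)] Let $y,v$ be unit vectors and $\zeta\in[0,1]$. Update $P'$ using the same mask and the example $x'=x+\zeta\inner{y,s}P'v$. Let $\Delta=P'-P$, let $\Delta^+$ be the difference after the step, and put $J=P'^\perp Cyv^\top P'$. Then
\begin{align*}
\big\|\Eg[\Delta^+-\Delta]-h_t\big(G(P')-G(P)+\zeta(J+J^\top)\big)\big\|_F&\lesssim h_t\delta\,(\fnorm\Delta+\zeta),\\
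\Eg\fnorm{\Delta^+-\Delta}^2&\lesssim h_t\delta^2(\fnorm\Delta+\zeta)^2 .
\end{align*}
\end{enumerate}
\end{lemma}

\subsubsection{The iterates stay flat}

\begin{lemma}\label{lem:leverage}
If $\theta\le1$ and $\eta_t\|\hat x\|^2\le1/2$, then $P^+_{ii}\le P_{ii}+2\eta_tx_i^2\,\mathbf 1[i\in\Omega]$ for every $i$.
\end{lemma}

\begin{proof}
Assume $\theta>0$, and let $\eta'=\tan\theta/(\|\rho\|\|\hat x\|)\le2\eta_t$. Dropping the term $-a_i^2\sin^2\theta$ in \eqref{eq:step} gives
\[
P^+_{ii}-P_{ii}\le\cos^2\theta\,\big(2\eta'\rho_i\hat x_i+\eta'^2\|\hat x\|^2\rho_i^2\big)\le\eta'\cos^2\theta\,\big(2\rho_i\hat x_i+\rho_i^2\big).
\]
The last bracket equals $x_i^2-\hat x_i^2$ if $i\in\Omega$, and zero otherwise.
\end{proof}

We call a stretch of the trajectory \emph{regular} if its iterates are flat and, for all $t<t'$ in it that are separated by a duration $u\le2\tau$,
\begin{equation}\label{eq:regular}
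\|P_{t'}-P_t-uG(P_t)\|\le c_1\tau^2 .
\end{equation}
Here $c_1$ is the absolute constant produced by the next proof.

\begin{lemma}\label{lem:regular}
With probability at least $1-\frac12e^{-\ell/4}$, every step is good, all diagonal entries of the iterates are at most $\bar\nu/4$, and the whole trajectory is regular.
\end{lemma}

\begin{proof}
Except with probability $me^{-\ell/3}+de^{-pm/3}$, every step taken from a flat iterate is good and each attribute is observed at most $2pm$ times. A good step has $x_i^2\le4\ell\nu$. Induction with Lemma~\ref{lem:leverage} then gives $(P_t)_{ii}\le(P_0)_{ii}+16\ell^{21}\nu\le\bar\nu/4$ for all $t$.

Multiply each increment $P_{t+1}-P_t$ by the indicator that $P_t$ is flat and the step is good, and subtract the conditional mean. By Lemma~\ref{lem:step}(a), these martingale differences have norm $O(\delta^2)$, and their predictable variation over a duration of $2\tau$ is $O(\tau\delta^2)$. The matrix Freedman inequality \citep{tropp11} states that if a $d_1\times d_2$ matrix martingale has differences of norm at most $L$, and row and column variations of norm at most $V$, then its norm ever reaches $a$ with probability at most $(d_1+d_2)\exp(-a^2/(2V+2La/3))$. We take $a=\tau^2$. Since $\tau^3/\delta^2=\ell^6$, a union bound shows that, except with probability $2dm\,e^{-\Omega(\ell^6)}$, all relevant pairs $t<t'$ satisfy
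\[
P_{t'}-P_t=\sum_{t\le i<t'}h_iG(P_i)+O(\tau^2).
\]
In particular $P_i=P_t+O(\tau)$ within the sum. As $G$ is $O(1)$-Lipschitz, \eqref{eq:regular} follows.
\end{proof}

Regularity alone does not imply convergence, since errors of the size permitted by \eqref{eq:regular} could hold a trajectory at a saddle point forever. We rule this out next.

\subsubsection{No pair of directions stays trapped}

Define
\[
\alpha(P)=\max_{\|y\|=1,\ Py=0}y^\top Cy,\qquad \beta(P)=\min_{\|v\|=1,\ Pv=v}v^\top Cv .
\]
These are the values of the best excluded direction and of the worst included direction. Their difference bounds the rate at which Oja's flow separates two points.

\begin{lemma}\label{lem:expand}
For rank-$k$ projections $P,P'$, let $\Delta=P'-P$ and $S=I-P-P'$. Then
\[
G(P')-G(P)=SC\Delta+\Delta CS,\qquad \inner{\Delta,G(P')-G(P)}\le\big(\alpha(P)-\beta(P')\big)\fnorm\Delta^2 .
\]
\end{lemma}

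\begin{proof}
The identity follows from $G(P)=CP+PC-2PCP$. The matrix $\Delta^2$ commutes with $P$ and $P'$, so the inner product equals $2\inner{C,\Delta^2P^\perp}-2\inner{C,\Delta^2P'}$. The matrices $\Delta^2P^\perp$ and $\Delta^2P'$ are positive semidefinite and are supported on the ranges of $P^\perp$ and $P'$. Each has trace $k-\tr(PP')=\fnorm\Delta^2/2$.
\end{proof}

A \emph{stage} is a run of $n=\lceil\ell/h\rceil$ consecutive steps before time $m/2$. Its duration lies in $[\ell,2\ell]$. In the next lemma we condition on the past and count time from the beginning of the stage.

\begin{lemma}\label{lem:trap}
Let $\alpha=\alpha(P_0)$ and $\beta=\beta(P_0)$, and assume that $\lambda=\alpha-\beta\ge\gamma/4$. Let $y,v$ be unit vectors with
\begin{equation}\label{eq:eig}
\|Cy-\alpha y\|\le\omega,\qquad \|Cv-\beta v\|\le\omega .
\end{equation}
Let $\cT$ be the event that, for all $0\le t\le n$,
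\begin{equation}\label{eq:trap}
P_t\text{ is flat},\quad \|P_ty\|\le\omega,\quad \|P_t^\perp v\|\le\omega,\quad \alpha(P_t)\le\alpha+\omega,\quad \beta(P_t)\ge\beta-\omega .
\end{equation}
Then $\Pr[\cT]\le0.6$.
\end{lemma}

\begin{proof}
Let $\zeta=e^{-\gamma\ell/16}$. Run a second trajectory from $P'_0=P_0$, using the same masks and the examples $x'_t=x_t+\zeta\inner{y,s_t}P'_tv$. Let $\cT'$ be the corresponding event. The second trajectory is the output of GROUSE on data whose Gaussian part is shifted by a vector determined by $s_t$ and the earlier shifted data. By the chain rule, the Kullback--Leibler divergence between the two data laws is at most $m\zeta^2/(2\sigma^2)$. The choice of $\ell$ and Pinsker's inequality give $\Pr[\cT']\ge\Pr[\cT]-0.1$. It therefore suffices to prove that $\Pr[\cT\cap\cT']\le0.1$.

Let $\chi_t$ be the indicator that both trajectories satisfy \eqref{eq:trap} through time $t$ and that all earlier steps are good for the pair. Put $\Delta_0=0$. If $\chi_t=1$ and step $t$ is good, put $\Delta_{t+1}=P'_{t+1}-P_{t+1}$. Otherwise put $\Delta_{t+1}=(1+h\lambda)\Delta_t$. Write $\Lambda_t=(1+h\lambda)^t$, and let $\bE_t$ denote expectation given the first $t$ steps.

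We first bound the total growth of the difference. Lemmas~\ref{lem:step}(b) and~\ref{lem:expand} give, for either value of $\chi_t$,
\[
\bE_t\fnorm{\Delta_{t+1}}^2\le\big(1+2h(\lambda+3\omega)\big)\fnorm{\Delta_t}^2+O(h\zeta)\,(\fnorm{\Delta_t}+\zeta).
\]
Hence $D_t=\max\{\zeta,(\bE\fnorm{\Delta_t}^2)^{1/2}\}$ satisfies $D_{t+1}\le(1+h(\lambda+3\omega))D_t+O(h\zeta)$. Since $nh\omega\le1$, we obtain
\begin{equation}\label{eq:growth}
D_t\lesssim\zeta\Lambda_t/\lambda\qquad(t\le n).
\end{equation}

Now consider the single coordinate $f_t=y^\top\Delta_tv$. When $\chi_t=1$, the matrices $S$ and $J$ of Lemmas~\ref{lem:expand} and~\ref{lem:step} satisfy
\[
\|CSy-\alpha y\|\le3\omega,\qquad \|CSv+\beta v\|\le3\omega,\qquad y^\top(J+J^\top)v=\alpha+O(\omega).
\]
Consequently, in all cases,
\[
\bE_tf_{t+1}=(1+h\lambda)f_t+\chi_th\zeta\alpha+O(h\omega)(\fnorm{\Delta_t}+\zeta),
\]
and the conditional variance of $f_{t+1}$ is $O(h\delta^2)(\fnorm{\Delta_t}+\zeta)^2$. Divide by $\Lambda_{t+1}$ and sum over $t$. By \eqref{eq:growth} and the orthogonality of martingale differences,
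\begin{equation}\label{eq:response}
\bE\,\bigg|\frac{f_n}{\Lambda_n}-\sum_{t<n}\frac{\chi_th\zeta\alpha}{\Lambda_{t+1}}\bigg|\lesssim\big(\omega\ell+\delta\sqrt\ell\big)\frac\zeta\lambda\lesssim\frac\zeta{\lambda\ell^2}.
\end{equation}
We have $\Lambda_n\ge e^{\gamma\ell/8}=\zeta^{-2}$ and $\alpha\ge\lambda\ge1/\ell$. Suppose that $\chi_n=1$. Then the sum in \eqref{eq:response} equals $(\zeta\alpha/\lambda)(1-1/\Lambda_n)$. Also $|f_n|\le1$, because $\Delta_n$ is a difference of projections. The absolute value in \eqref{eq:response} is thus at least $\zeta\alpha/(2\lambda)$, and Markov's inequality gives $\Pr[\chi_n=1]\lesssim1/\ell$. Finally, $\Pr[\cT\cap\cT']\le\Pr[\chi_n=1]+me^{-\ell/3}\le0.1$.
\end{proof}

\subsubsection{Escaping in many directions at once}

Lemma~\ref{lem:trap} applies to each nearly extremal pair $(y,v)$ separately, so it can be averaged over such pairs. The following potential turns that average into progress. Let
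\[
A=P^\perp(I+C)P^\perp,\qquad \phi(P)=\frac1q\log\fnorm{A^q},\qquad V(P)=\frac{A^q}{\fnorm{A^q}},\qquad g(P)=\fnorm{PCV(P)} .
\]
The nonzero eigenvalues of $A$ lie in $[1,2]$, and the largest is $1+\alpha(P)$. Thus $g\le1$ and
\begin{equation}\label{eq:softmax}
0\le\phi(P)-\log(1+\alpha(P))\le\frac{\log d}{2q}\le\frac\omega{c_0}.
\end{equation}
Define $\bar A,\bar\phi,\bar V,\bar g$ in the same way after replacing $(P,C)$ by $(P^\perp,I-C)$. This replacement preserves \eqref{eq:regular} and turns $\alpha$ into $1-\beta$. Each estimate below therefore has a barred counterpart.

\begin{lemma}\label{lem:potential}
If $P,\tilde P$ are rank-$k$ projections with $\tilde P=P+uG(P)+O(\tau^2)$ and $0\le u\le2\tau$, then
\[
\phi(\tilde P)\le\phi(P)-u\,g(P)^2+O(q\tau^2),\qquad \fnorm{V(\tilde P)-V(P)}\lesssim qu\,g(P)+q^2\tau^2 .
\]
\end{lemma}

\begin{proof}
Direct multiplication gives $\tilde A=A+u\dot A+O(\tau^2)$, where $\dot A=-(\Gamma^\top A+A\Gamma+2\Gamma\Gamma^\top)$. We expand $\tilde A^q$ and apply H\"older's inequality for Schatten norms, $\fnorm{M_1\cdots M_q}\le\prod_i\|M_i\|_{S_{2q}}$. Since $\|A\|_{S_{2q}}\ge1$, and $\|M\|_{S_{2q}}\le2\|M\|$ for every $d\times d$ matrix $M$, this gives
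\[
\bigg\|\frac{\tilde A^q}{\fnorm{A^q}}-V-u\dot V\bigg\|_F\lesssim q^2\tau^2,\qquad \dot V=\frac1{\fnorm{A^q}}\sum_{j=0}^{q-1}A^j\dot AA^{q-1-j}.
\]
Using $\Gamma A=0$ and $A\preceq2I$, we get
\[
\inner{V,\dot V}=-2q\,\frac{\tr(\Gamma^\top A^{2q-1}\Gamma)}{\fnorm{A^q}^2}\le-qg^2 .
\]
In an eigenbasis of $A$ with eigenvalues $a_i$, the $(i,j)$ entry of the sum defining $\dot V$ is at most $q|\dot A_{ij}|\max\{a_i,a_j\}^q$ in absolute value. Hence $\fnorm{\dot V}\le\sqrt2\,q\fnorm{\dot AV}$. As $\dot AV=-\Gamma^\top VA-2\Gamma\Gamma^\top V$, it follows that $\fnorm{\dot V}\le6qg$. Therefore $\fnorm{\tilde A^q}^2/\fnorm{A^q}^2\le1-2qug^2+O(q^2\tau^2)$, which proves the first claim. The second follows on normalizing $\tilde A^q$.
\end{proof}

Cut a regular stretch into \emph{blocks} of duration at most $2\tau$, all but the last of duration at least $\tau$. The error terms in the bound on $\phi$ add up to $O(q\tau\ell^{20})=O(\ell^{-4})$. By \eqref{eq:softmax}, all times $t<t'$ in a regular stretch satisfy
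\begin{equation}\label{eq:mono}
\alpha(P_{t'})\le\alpha(P_t)+\omega,\qquad \beta(P_{t'})\ge\beta(P_t)-\omega .
\end{equation}

\begin{lemma}\label{lem:escape}
With probability at least $1-e^{-\ell/4}$, the conclusion of Lemma~\ref{lem:regular} holds and $\alpha(P_t)-\beta(P_t)\le\gamma/3$ for all $m/4\le t\le m$.
\end{lemma}

\begin{proof}
The first $m/4$ steps contain $\ell^{18}$ consecutive stages. Cut each stage into blocks. Denote the duration of block $j$ by $u_j$, and the values at its beginning by $P_{(j)},V_j,g_j,\bar g_j$. Call a stage \emph{stalled} if it is regular, it starts with $\alpha-\beta\ge\gamma/4$, and
\begin{equation}\label{eq:stalled}
\sum_ju_j(g_j^2+\bar g_j^2)\le\ell^{-17}.
\end{equation}
We claim that, given the past, a stage is stalled with probability at most $3/4$.

Take an orthonormal eigenbasis of $A$ at the beginning of the stage, and draw $y$ from it with probability $\pi_y=\|V_0y\|^2$. Draw $v$ from an eigenbasis of $\bar A$ in the same way. Both draws are independent of the data in the stage. We show that if the stage is stalled, then \eqref{eq:eig} and \eqref{eq:trap} hold with probability at least $0.8$ over $(y,v)$.

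Lemma~\ref{lem:potential} gives $|g_{j+1}-g_j|\lesssim q\tau$. So $g_j\ge g_0/2$ for a duration of $\Omega(g_0/q)$, and \eqref{eq:stalled} implies $g_0^3\lesssim q\ell^{-17}$. In particular $g_0\lesssim\ell^{-4}$. Let $a_y$ be the eigenvalue of $y$, and let $a_{\max}=1+\alpha$. Since $\pi_y\le(a_y/a_{\max})^{2q}$, we have $a_{\max}-a_y\le q^{-1}\log(1/\pi_y)$, and the mean of the right side is at most $q^{-1}\log d$. Using $Cy-\alpha y=(a_y-a_{\max})y+P_{(0)}Cy$, we obtain
\[
\bE_y\|Cy-\alpha y\|\le q^{-1}\log d+g_0\lesssim\omega/c_0 .
\]
Next, $P_{(j)}V_j=0$ and $V_0y=\sqrt{\pi_y}\,y$, so $\sqrt{\pi_y}\,\|P_{(j)}y\|\le\sum_i\|(V_{i+1}-V_i)y\|$ for every $j$. Minkowski's inequality, Lemma~\ref{lem:potential} and Cauchy--Schwarz give
\[
\Big(\bE_y\max_j\|P_{(j)}y\|^2\Big)^{1/2}\le\sum_i\fnorm{V_{i+1}-V_i}\lesssim q\sqrt{\ell\cdot\ell^{-17}}+q^2\tau\ell\lesssim\omega/\ell .
\]
Within a block the iterate moves by $O(\tau)$. The same bounds hold for $v$, and \eqref{eq:mono} supplies the last two conditions in \eqref{eq:trap}. Markov's inequality now gives the probability $0.8$, provided that $c_0$ is large. On the other hand, by Lemma~\ref{lem:trap}, every fixed pair that satisfies \eqref{eq:eig} satisfies \eqref{eq:trap} throughout the stage with probability at most $0.6$ over the data. Fubini's theorem gives $0.8\Pr[\text{stalled}]\le0.6$, which is the claim.

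By Azuma's inequality, at least $\ell^{18}/5$ stages are not stalled, except with probability $e^{-\Omega(\ell^{18})}$. Suppose also that the trajectory is regular. The potential $\phi+\bar\phi$ is nonnegative and is initially less than $2$. By Lemma~\ref{lem:potential}, at most $3\ell^{17}$ stages violate \eqref{eq:stalled}. Hence some stage starts with $\alpha-\beta<\gamma/4$. By \eqref{eq:mono}, the difference remains below $\gamma/4+2\omega\le\gamma/3$ from then on.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:global})]
We work on the event of Lemma~\ref{lem:escape}. Splitting $C$ into blocks according to $P$ gives
\begin{align*}
\err(P)&=\inner{P^\perp CP^\perp,\Pi^\star}-\inner{PCP,I-\Pi^\star}+2\inner{\Gamma,\Pi^\star}\\
&\le\big(\alpha(P)-\beta(P)\big)\big(k-\tr(P\Pi^\star)\big)+2\sqrt k\,\fnorm\Gamma .
\end{align*}
The matrix in \eqref{eq:regular} has rank at most $4k$. So over a block of duration $u$, the excess loss changes by $-2u\fnorm\Gamma^2+O(k\tau^2)$. The excess loss lies in $[0,k]$, and the steps between $m/4$ and $m/2$ have duration $\ell^{20}/4$. At some time in this range we therefore have $\fnorm\Gamma^2\lesssim k\ell^{-20}$, and hence $\err\le\gamma k/3+O(k\ell^{-10})$. Afterwards the excess loss can grow by at most $O(k\tau\ell^{20})=O(k\ell^{-8})$.
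\end{proof}

\section{The Low-Rank Setting}

We now assume in addition that $C$ has rank $k$ and that its nonzero eigenvalues are at least $\gamma$. Then $\err(P)=\fnorm{P^\perp B}^2\ge\frac\gamma2\fnorm{P-\Pi^\star}^2$, so the results of this section also bound the distance to the true subspace.

\subsection{The Rate of Convergence}

\begin{theorem}\label{thm:rate}
In the low-rank setting, under the assumptions of Theorem~\ref{thm:global},
\[
\bE\,\err(P_m)\lesssim\frac dr\cdot\frac{\sigma^2dk}{\gamma^2m}.
\]
\end{theorem}

The proof rests on the following contraction, proved in Appendix~\ref{app:step}. It holds because the bias of a step vanishes at the solution and the noise contributes no bias at all.

\begin{lemma}\label{lem:local}
In the low-rank setting, $\alpha(P)+\beta(P)\ge\gamma$ for every $P$. If $P$ is flat and $\beta(P)\ge\gamma/3$, then
\[
\Eg\,\err(P^+)\le(1-\gamma h_t/2)\,\err(P)+\kappa h_t^2,
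\]
where $\kappa=c_2\sigma^2dk/p$ for an absolute constant $c_2\ge1$.
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:rate})]
Let $\mathcal G_t$ be the event that, for all $m/4\le i<t$, the iterate $P_i$ is flat, $\beta(P_i)\ge\gamma/3$, and step $i$ is good. Lemmas~\ref{lem:escape} and~\ref{lem:local} give $\Pr[\mathcal G_m]\ge1-e^{-\ell/4}$. The numbers $e_t=\bE[\err(P_t)\mathbf 1_{\mathcal G_t}]$ satisfy
\begin{equation}\label{eq:rec}
e_{m/4}\le k,\qquad e_{t+1}\le(1-\gamma h_t/2)e_t+\kappa h_t^2 .
\end{equation}
Thus $e_{m/2}\le ke^{-\gamma\ell^{20}/8}+2\kappa h/\gamma\le4\kappa h/\gamma$. For $t\ge m/2$ we have $h_{t+1}\ge h_t(1-\gamma h_t/4)$, and induction gives $e_t\le4\kappa h_t/\gamma$. Hence $e_m\le32\kappa/(\gamma^2m)$. The complement of $\mathcal G_m$ contributes at most $ke^{-\ell/4}\le\kappa/m$.
\end{proof}

\subsection{Optimality of GROUSE}

A standard application of Assouad's lemma shows that this rate cannot be improved for constant $\gamma$, and that choosing the attributes does not help.

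\begin{theorem}\label{thm:lower}
Let $d$ be even, $k\le d/2$, $\sigma>0$ and $m\ge\sigma^2d^2k/r$. For every passive or active learner there is a signal distribution with $\|s\|_\infty^2\le2k/d$, whose matrix $C$ has rank $k$ and nonzero eigenvalues in $[1/2,1]$, on which the output $\hat\Pi$ satisfies
\[
\bE\,\err(\hat\Pi)\gtrsim\frac dr\cdot\frac{\sigma^2dk}m .
\]
\end{theorem}

\begin{proof}
Let $F$ consist of $k$ columns of the discrete cosine transform of order $d/2$, so that $F_{ij}^2\le4/d$. Let $\vartheta^2=\sigma^2d/(8rm)\le1/(8dk)$. For $\Sigma\in\{\pm1\}^{(d/2)\times k}$, let $M_\Sigma$ be $F$ stacked on top of $\vartheta\Sigma$, and let $\Pi_\Sigma$ project onto its range. The singular values of $M_\Sigma$ lie in $[1,\sqrt2]$. Let $s$ be $\sqrt{k/2}$ times a uniformly random column of $M_\Sigma$. This distribution has the required properties.

Reveal the column index of each example to the learner. Each observation of an entry of $\Sigma$ then contributes $\vartheta^2k/\sigma^2$ to the divergence between the law of the transcript and its law with that entry flipped. At most $rm$ attributes are observed in expectation, so the average of this divergence over the $dk/2$ entries is at most $1/4$. By Pinsker's inequality and Assouad's lemma \citep{tsybakov}, for a uniformly random $\Sigma$, any estimator errs on at least a quarter of the signs in expectation.

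Let $\hat\Sigma$ minimize $\fnorm{\hat\Pi-\Pi_{\hat\Sigma}}$. Since $\vartheta(\hat\Sigma-\Sigma)=[-\vartheta\Sigma F^\top,\ I]\,(\Pi_{\hat\Sigma}-\Pi_\Sigma)M_{\hat\Sigma}$, we have $\vartheta\fnorm{\hat\Sigma-\Sigma}\le4\fnorm{\hat\Pi-\Pi_\Sigma}$. Together with $\err(\hat\Pi)\ge\frac14\fnorm{\hat\Pi-\Pi_\Sigma}^2$, this gives $\bE\,\err(\hat\Pi)\gtrsim\vartheta^2dk$.
\end{proof}

\subsection{Noiseless Data}

If the data are noiseless, the learner can add Gaussian noise of variance $\sigma^2=\epsilon/d$ to the attributes it observes, for any $\epsilon\in(0,1)$. Theorem~\ref{thm:rate} and \eqref{eq:sizes} then give $\bE\,\err(P_m)\le\epsilon$ from every start that satisfies \eqref{eq:flat}, with $\ell=O(\gamma^{-1}\log(dm/\epsilon))$.

Some source of randomness is needed here. If $\sigma=0$ and $U_0$ is supported on attributes on which $s$ vanishes, then $w=0$ and GROUSE never moves. When the signal is isotropic in its subspace, randomness in the starting point is enough.

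\begin{theorem}\label{thm:noiseless}
Let $\sigma=0$, $C=\Pi^\star$ and $\|s\|_\infty^2\le\mu k/d$. Let $P_0$ project onto a uniformly random subspace. For $\epsilon\in(0,1)$, assume \eqref{eq:sizes} with $\gamma=1$ and $\ell=\lceil c_0\log(dm/\epsilon)\rceil$. Then $\bE\,\err(P_m)\le\epsilon$.
\end{theorem}

The proof is given in Appendix~\ref{app:noiseless}. It shows that the accumulated effect of the bias is a small Lipschitz distortion of the initial $k\times k$ overlap matrix, and that such a distortion is unlikely to make a Gaussian matrix nearly singular.

\section{Discussion}

We proved that GROUSE converges globally when attributes are missing at random. It needs nearly the fewest attributes possible for well-conditioned incoherent data, and on noisy low-rank data it attains the optimal rate. Thus the quadratic price of passive observation in the worst case \citep{gonen} drops to a linear price on such data, and a simple streaming update realizes the gain.

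Several questions remain. Our powers of $\log d$ and of $1/\gamma$ are large, so the bounds identify the dependence on $d$, $k$ and $r$ but say little at practical sizes. Our step sizes are smaller than the greedy ones considered by \citet{zb2}, whose convergence we do not settle. For noiseless data with unequal eigenvalues we rely on added noise. Finally, PETRELS keeps a separate preconditioner for each attribute, and it is not covered by Lemma~\ref{lem:step}.

\appendix

\section{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:local}}\label{app:step}

In this appendix we write $h$ for $h_t$. The bounds \eqref{eq:small} remain valid.

\subsection{Good Steps}

Let $w_i^\top$ be the rows of $W$. We have $\|w_i\|^2\le3\bar\nu$ and $\|W\|^2\le3$. So $W^\top(R-I)W=\sum_i(R_{ii}-1)w_iw_i^\top$ is a sum of independent centered terms of norm at most $3\bar\nu/p$, with total variance at most $9\bar\nu/p$. By the inequality quoted in Lemma~\ref{lem:regular}, its norm exceeds $\delta/4$ with probability at most $6de^{-\Omega(\ell^8)}$. The other two conditions fail with probabilities at most $e^{-r/3}$ and $2de^{-\ell/2}$. This proves the first assertion of Lemma~\ref{lem:step}.

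Fix a mask that satisfies the first two conditions. Put
\[
K=(PRP)^\dagger,\qquad H=KR,\qquad Z=R(I-H)x\,(Hx)^\top .
\]
Then $K=P+O(\delta)$, $HB=PB+O(\delta)$, $\hat x=Hx$ and $\theta ba^\top=hZ$. From $KRK=K$ and $R^2=R/p$ we get
\begin{equation}\label{eq:ident}
HP=P,\qquad PR(I-H)=0,\qquad R(I-H)H^\top=0 .
\end{equation}
Moreover $\|KR^{1/2}\|^2=\|K\|\le2$, the matrix $R^{1/2}KR^{1/2}$ is an orthogonal projection, and
\begin{equation}\label{eq:factor}
H=(KR^{1/2})R^{1/2},\qquad R^{1/2}(I-H)=(I-R^{1/2}KR^{1/2})R^{1/2}.
\end{equation}
On a good step $\|R^{1/2}x\|^2\le N$. Given the mask, the second moment matrix of $R^{1/2}x$ has norm at most $\|BRB\|+\sigma^2/p\le3$. By \eqref{eq:factor}, a good step has
\begin{equation}\label{eq:lengths}
\|Hx\|^2\le2N,\qquad \|R(I-H)x\|^2\le N/p,
\end{equation}
and, given the mask, these two vectors have second moment matrices $O(1)$ and $O(1/p)$.

Define $K',H',Z'$ from $P'$ and $x'$ in the same way. Since $H'P'=P'$,
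\[
Z'=R(I-H')x\,\big(H'x+\zeta\inner{y,s}P'v\big)^\top .
\]
Here $\inner{y,s}^2\le N$ and $\bE\inner{y,s}^2\le1$. Bounding one factor by its maximal length and the other by its second moment, we find that both $Z$ and $Z'$ satisfy
\begin{equation}\label{eq:Z}
\fnorm Z\lesssim N/p\ \text{ on a good step},\qquad \|\Eg[ZZ^\top+Z^\top Z]\|\lesssim N/p .
\end{equation}

\subsection{Averaging over the Mask}

For a fixed matrix $Y$, independence of the $R_{ii}$ gives $\bE\fnorm{R^{1/2}Y}^2=\fnorm Y^2$ and $\bE\fnorm{Y(R-I)W}^2\le3\bar\nu\fnorm Y^2/p$. Let $(F,F_0)$ be one of the pairs
\[
(P,P),\qquad (K,P),\qquad \big((I-H)B,\ P^\perp B\big),
\]
or a primed version of one of them. In each case $F=WM$ and $F_0=WM_0$, where $M_0=O(1)$ is deterministic and $M=M_0+O(\delta)$. Hence
\begin{equation}\label{eq:E1}
\Eg\fnorm{YRF-YF_0}^2\lesssim\delta^2\fnorm Y^2 .
\end{equation}
We need two consequences. First, for fixed $Y$,
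\begin{equation}\label{eq:E3}
\Eg\big[\|YHx\|^2+\|R^{1/2}YHx\|^2+\|YR(I-H)x\|^2\big]\lesssim\fnorm Y^2,
\end{equation}
and the same holds with $H'$. The first two terms are bounded using the second moment of $Hx$. In the third, the signal is handled by \eqref{eq:E1}, and the noise contributes at most $(\sigma^2/p)\,\bE\fnorm{YR^{1/2}}^2$ by \eqref{eq:factor}.

Second, let $Y,Y_1$ and $M_0=O(1)$ be fixed, and let $M=M_0+O(\delta)$ on good steps. Then
\begin{equation}\label{eq:E2}
\Eg\inner{Y,R(I-H)Y_1M}=\inner{Y,P^\perp Y_1M_0}+O(\delta)\fnorm Y\fnorm{Y_1}.
\end{equation}
To see this, write $R(I-H)=R-(RK)(RP)^\top$. For the second part, apply \eqref{eq:E1} to $Y^\top RK$ and $Y_1^\top RP$, and use Cauchy--Schwarz. For the first part, replacing $M$ by $M_0$ costs $O(\delta)\,\bE[\fnorm{R^{1/2}Y}\fnorm{R^{1/2}Y_1}]$. Removing the indicator of a good step then costs $O(e^{-\ell/3}/p)\fnorm Y\fnorm{Y_1}$, and $\bE R=I$.

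\subsection{The Linear Part of a Step}

Conditioned on $\|z\|_\infty^2\le\ell$, the vector $z$ has i.i.d.\ symmetric coordinates. Its second moment matrix is thus a multiple of $I$, which the last identity in \eqref{eq:ident} annihilates. Therefore
\begin{equation}\label{eq:mean}
\Eg Z=\Eg[R(I-H)CH^\top],\qquad \Eg Z'=\Eg\big[R(I-H')C(H'^\top+\zeta yv^\top P')\big].
\end{equation}
Applying \eqref{eq:E1} with $Y$ a unit row vector gives
\begin{equation}\label{eq:bias}
\|\Eg Z-\Gamma(P)\|\lesssim\delta .
\end{equation}

We have $H'-H=(I-H)H'-H(I-H')$. By \eqref{eq:ident}, this can be rewritten as
\begin{equation}\label{eq:dH}
H'-H=(I-H)\Delta H'+K\Delta R(I-H').
\end{equation}
Put $F=(I-H)B$ and $F'=(I-H')B$. Substituting \eqref{eq:dH} gives
\begin{align*}
R(I-H')CH'^\top-R(I-H)CH^\top={}&-R(I-H)\,\Delta\,(H'B)(H'B)^\top-(RK)(\Delta RF')(H'B)^\top\\
&+(RF)(H'B)^\top(\Delta-\Delta RK)+(RF)(\Delta RF')^\top K .
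\end{align*}
Take the inner product with a fixed $Y$ and apply $\Eg$. The first term is covered by \eqref{eq:E2}. Each of the other terms is a trace with three factors. One factor contains $Y$ and one contains $\Delta$, and both are controlled in Frobenius norm by \eqref{eq:E1}. The remaining factor is within $O(\delta)$ of a fixed matrix in spectral norm. So, up to $O(\delta)\fnorm Y\fnorm\Delta$, each term equals its value at $R=I$. At $R=I$ the left side is $\Gamma(P')-\Gamma(P)$. The term with $\zeta$ in \eqref{eq:mean} is also covered by \eqref{eq:E1}. We conclude that
\begin{equation}\label{eq:meanlip}
\fnorm{\Eg[Z'-Z]-\Gamma(P')+\Gamma(P)-\zeta J}\lesssim\delta(\fnorm\Delta+\zeta).
\end{equation}

For the second moment, let $\xi=(H'-H)x$. Then
\begin{equation}\label{eq:dZ}
Z'-Z=-R\xi\,(H'x)^\top+R(I-H)x\,\xi^\top+\zeta\inner{y,s}\,R(I-H')x\,v^\top P' .
\end{equation}
By \eqref{eq:factor} and \eqref{eq:dH},
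\[
\|\xi\|+\|R^{1/2}\xi\|\lesssim\|\Delta H'x\|+\|R^{1/2}\Delta H'x\|+\|\Delta R(I-H')x\| .
\]
Combining this with \eqref{eq:lengths} and \eqref{eq:E3} yields
\begin{equation}\label{eq:sqlip}
\Eg\fnorm{Z'-Z}^2\lesssim(N/p)(\fnorm\Delta+\zeta)^2 .
\end{equation}

\subsection{Concluding the Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:step})]
Let $X=hZ=\theta ba^\top$. By \eqref{eq:step}, $P^+-P=X+X^\top+Q(X)$, where
\[
Q(X)=\Big(\frac{\sin2\theta}{2\theta}-1\Big)(X+X^\top)+\frac{\sin^2\theta}{\theta^2}\,(XX^\top-X^\top X).
\]
The bounds on $\theta$ and $\eta_t\|\hat x\|^2$ follow from \eqref{eq:small}, \eqref{eq:lengths} and \eqref{eq:Z}. The matrices $(P^+-P)^2$ and $\pm Q(X)$ are all at most $2\theta^2(aa^\top+bb^\top)=2(XX^\top+X^\top X)$ in the semidefinite order. Since $h^2N/p\le h\delta^2$, part (a) follows from \eqref{eq:Z} and \eqref{eq:bias}.

For part (b), let $X'=hZ'=\theta'b'a'^\top$, let $Y$ be symmetric, and write $|X|_Y=\fnorm{XY}+\fnorm{YX}$. We claim that
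\begin{equation}\label{eq:rem}
|\inner{Y,Q(X')-Q(X)}|\lesssim\fnorm{X'-X}\,\big(|X|_Y+|X'|_Y\big).
\end{equation}
By symmetry we may assume that $\theta\le\theta'$. The two coefficients in $Q$ are $O(1)$-Lipschitz in $\theta$, and $|\inner{Y,X'}|\le|X'|_Y$ because $X'$ has rank one. So evaluating the coefficients of $Q(X')$ at $\theta$ costs no more than the right side of \eqref{eq:rem}. The difference of the quadratic parts obeys the same bound by the product rule. It remains to bound $\theta^2|\inner{Y,X'-X}|$. Here the identity
\[
X'-X=(X'-X)aa^\top+b'b'^\top(X'-X)(I-aa^\top)
\]
gives $\theta\,|\inner{Y,X'-X}|\le(\theta\|Ya\|+\theta'\|Yb'\|)\fnorm{X'-X}$, which proves \eqref{eq:rem}.

By \eqref{eq:Z}, both $\Eg|X|_Y^2$ and $\Eg|X'|_Y^2$ are $O(h\delta^2)\fnorm Y^2$. So \eqref{eq:sqlip}, \eqref{eq:rem} and Cauchy--Schwarz give $\fnorm{\Eg[Q(X')-Q(X)]}\lesssim h\delta^2(\fnorm\Delta+\zeta)$. Together with \eqref{eq:meanlip}, this is the first bound in (b). Inequality \eqref{eq:rem} also gives $\fnorm{Q(X')-Q(X)}\lesssim\fnorm{X'-X}$, so the second bound follows from \eqref{eq:sqlip}.
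\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:local})]
On the range of $C$, the smallest eigenvalue of $BPB$ is $\beta(P)$ and the largest eigenvalue of $BP^\perp B$ is $\alpha(P)$. These two matrices add up to $C$, so $\alpha+\beta\ge\gamma$. Their inner product is $\fnorm\Gamma^2$, and $\tr(BP^\perp B)=\err(P)$. Hence $\beta(P)\,\err(P)\le\fnorm\Gamma^2\le\err(P)$.

Since $Z=P^\perp ZP$, a good step satisfies
\[
\err(P^+)-\err(P)=-2h\inner{\Gamma,Z}+O(h^2\fnorm Z^2).
\]
We have $(I-H)B=(I-H)P^\perp B$. So \eqref{eq:mean} and \eqref{eq:E2}, with $Y_1=P^\perp B$ and $M=(HB)^\top$, give
\[
\Eg\inner{\Gamma,Z}=\fnorm\Gamma^2+O(\delta)\,\err(P).
\]
Next,
\[
\fnorm Z^2\le2\|R(I-H)s\|^2\|Hx\|^2+2\sigma^2\|R(I-H)z\|^2\|Hx\|^2 .
\]
On a good step the first term is at most $(4N/p)\|R^{1/2}P^\perp s\|^2$, whose mean is $(4N/p)\,\err(P)$. For the second term, fix the mask and drop the restriction on $z$. By \eqref{eq:ident}, the Gaussian vector $R(I-H)z$ is independent of $Hx$. Its mean squared norm is at most $|\Omega|/p^2\le2d/p$. The vector $Hx$ lies in a $k$-dimensional space and has second moment matrix $O(1)$, so its mean squared norm is $O(k)$. Altogether,
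\[
\Eg\,\err(P^+)\le\big(1-2h\beta(P)+O(h\delta)\big)\,\err(P)+O(h^2\sigma^2dk/p).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:noiseless}}\label{app:noiseless}

Lemmas~\ref{lem:step}--\ref{lem:expand}, \ref{lem:potential} and~\ref{lem:local} do not use $\sigma>0$. Let $P_0$ project onto the range of a standard Gaussian matrix $Y\in\reals^{d\times k}$. Since $k\le d\ell^{-120}$, except with probability $e^{-\ell/3}$ the singular values of $Y$ lie in $[\sqrt d/2,2\sqrt d]$ and $(P_0)_{ii}\le4\ell k/d\le4\ell\nu$ for all $i$. This is enough for the proof of Lemma~\ref{lem:regular}.

Divide the beginning of the run into $T=\lceil\ell/c_3\rceil$ \emph{windows} of $\lfloor1/h\rfloor$ steps each. Here $c_3$ is a large absolute constant, chosen before $c_0$. Each window has the same duration $u\in[1/2,1]$, and all of them end before time $m/4$. Let $P_{[j]}$ be the iterate after $j$ windows. We will prove that
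\begin{equation}\label{eq:goal}
\Pr\big[\beta(P_{[T]})<1/2\big]\lesssim d^2e^{-T/2}.
\end{equation}
Given this, \eqref{eq:mono} and Lemma~\ref{lem:regular} show that the event $\mathcal G_m$ from the proof of Theorem~\ref{thm:rate} fails with probability $O(d^2e^{-T/2})\le\epsilon/(2k)$. The recursion \eqref{eq:rec} with $\kappa=0$ gives $e_m\le ke^{-\ell^{20}/8}\le\epsilon/2$, and the theorem follows.

\subsection{The Derivative of a Window}

Oja's flow maps $P$, after time $u$, to the projection $\Psi(P)$ onto the range of $e^{uC}P$. By Lemma~\ref{lem:expand}, $\Psi$ is $e^u$-Lipschitz in Frobenius norm. Put $E_j=P_{[j+1]}-\Psi(P_{[j]})$. We hold the data fixed and write $\dd$ for the derivative with respect to the starting point. We claim that, except with probability $O(e^{-\ell/4})$, for all $j<T$ and all directions $\dd P_0$,
\begin{equation}\label{eq:window}
\|E_j\|\le c_4\tau,\qquad \fnorm{\dd E_j}\le c_4\tau e^{uj}\fnorm{\dd P_0},
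\end{equation}
where $c_4$ is an absolute constant.

By \eqref{eq:regular} and Gr\"onwall's inequality, the iterates stay within $O(\tau)$ of the flow throughout a window. This gives the first bound.

For the second bound, let $\cD$ be the derivative of $P\mapsto P^+-P$. We regard it as a linear operator on tangent directions, with Frobenius norms on both sides. The proof of Lemma~\ref{lem:step}(b) applies to derivatives, with $\zeta=0$, $H'=H$ and $\Delta$ a tangent direction. It gives
\begin{equation}\label{eq:D1}
\|\Eg\cD-h\,G'(P)\|\lesssim h\delta,\qquad \|\Eg[\cD^*\cD]\|\lesssim h\delta^2,
\end{equation}
where $G'$ is the derivative of $G$. We also need to bound the adjoint. Let $M$ be a fixed matrix, and put $\xi^*=M^\top R(I-H)x-RMHx$. By \eqref{eq:dH} and \eqref{eq:dZ},
\[
\inner{M,\dd Z}=\big\langle(I-H)^\top\xi^*(Hx)^\top+K\xi^*(R(I-H)x)^\top,\ \Delta\big\rangle .
\]
By \eqref{eq:factor} and \eqref{eq:lengths}, the matrix paired with $\Delta$ has squared Frobenius norm
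\[
O(N/p)\,\big(\|M^\top R(I-H)x\|^2+\|R^{1/2}MHx\|^2\big).
\]
The bracket is $O(N/p)\fnorm M^2$ on every good step, and its mean is $O(\fnorm M^2)$ by \eqref{eq:E3}. In particular $h\fnorm{\dd Z}\lesssim\delta^2\fnorm\Delta$. So by \eqref{eq:rem}, for symmetric $M$, the remainder $Q$ contributes $O(\delta^2|X|_M)$ to $\fnorm{\cD^*M}$. It follows that
\[
\|\cD\|\lesssim\delta^2\ \text{ on a good step},\qquad \|\Eg[\cD\cD^*]\|\lesssim h\delta^2 .
\]

Within a window, the derivative $\mathcal J_t$ of the iterate with respect to the window's first iterate satisfies $\mathcal J_{t+1}=\mathcal J_t+\cD_t\mathcal J_t$. Stop this process when $\|\mathcal J_t\|$ exceeds a large absolute constant, and apply the matrix Freedman inequality as in Lemma~\ref{lem:regular}. When all steps are good and all iterates are flat, this gives, outside an event of probability $2d^2e^{-\Omega(\tau^2/\delta^2)}$,
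\[
\mathcal J_t=\mathcal J_0+\sum_{i<t}h\,G'(P_i)\mathcal J_i+O(\tau)
\]
up to the stopping time. The operator $G'(P)$ is bounded, and it is $O(1)$-Lipschitz in $P$ for the spectral norm. By Gr\"onwall's inequality the process is never stopped, and it ends within $O(\tau)$ of the derivative of $\Psi$. Hence $\fnorm{\dd E_j}\lesssim\tau\fnorm{\dd P_{[j]}}$ and $\fnorm{\dd P_{[j]}}\le(e^u+O(\tau))^j\fnorm{\dd P_0}$, which proves \eqref{eq:window}.

\subsection{The Effective Initial Overlap}

We now use coordinates in which $C=\mathrm{diag}(I_k,0)$. Split $Y$ into its top $k\times k$ block $Y_1$ and its bottom block $Y_2$. Since $(I+E_j)\Psi(P_{[j]})=P_{[j+1]}\Psi(P_{[j]})$, the matrix $M_j=(I+E_j)e^{uC}$ maps the range of $P_{[j]}$ onto the range of $P_{[j+1]}$. Write $E_j^{11},\dots,E_j^{22}$ for the blocks of $E_j$. Starting from $S_T=0$, define backwards
\[
\Theta_j=I+E_j^{11}+S_{j+1}E_j^{21},\qquad S_j=e^{-u}\,\Theta_j^{-1}\big(E_j^{12}+S_{j+1}(I+E_j^{22})\big).
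\]
These satisfy $[I,\ S_{j+1}]\,M_j=e^u\Theta_j\,[I,\ S_j]$. As long as $E_j=O(\tau)$ for all $j$, induction gives $S_j=O(\tau)$ and $\Theta_j=I+O(\tau)$, and differentiation gives
\begin{equation}\label{eq:dS}
\fnorm{\dd S_j}\le e^{-u}(1+O(\tau))\fnorm{\dd S_{j+1}}+O(\fnorm{\dd E_j}).
\end{equation}
This backward contraction cancels the forward expansion in \eqref{eq:window}, and it is here that isotropy is used. Under \eqref{eq:window} we obtain $\fnorm{\dd S_0}\lesssim\tau T\fnorm{\dd P_0}$. Define the effective overlap
\[
\tilde Y_1=Y_1+S_0Y_2,
\]
and regard it as a function of $Y_1$. Under the bounds on the singular values of $Y$, we have $\|Y_2\|\le2\sqrt d$ and $\fnorm{\dd P_0}\lesssim\fnorm{\dd Y_1}/\sqrt d$. Therefore
\begin{equation}\label{eq:near}
\fnorm{\dd\tilde Y_1-\dd Y_1}\le\tfrac12\fnorm{\dd Y_1}.
\end{equation}

Let $\varrho=16\sqrt d\,e^{-uT}$. We claim that, on the same event, $\sigma_{\min}(\tilde Y_1)\ge\varrho$ implies $\beta(P_{[T]})\ge1/2$. Take a unit vector $a\in\reals^k$. Let $w_j=M_{j-1}\cdots M_0Ya$, let $f_j=[I,\ S_j]w_j$, and let $b_j$ be the bottom block of $w_j$. Then $f_0=\tilde Y_1a$, $f_{j+1}=e^u\Theta_jf_j$, and $f_T$ is the top block of $w_T$. So $\|f_j\|$ increases with $j$, and $\|f_T\|\ge e^{uT}\varrho/2=8\sqrt d$. Meanwhile $\|b_{j+1}\|\le(1+O(\tau))\|b_j\|+O(\tau)\|f_j\|$, which gives $\|b_T\|\le4\sqrt d+O(\tau T)\|f_T\|\le\|f_T\|$. Every vector in the range of $P_{[T]}$ is a multiple of such a $w_T$, so the claim follows.

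\subsection{Concluding the Theorem}

It remains to show that $\tilde Y_1$ is rarely close to singular. Let $\psi(M)=M(M^\top M+\varrho^2I)^{-1/2}$. This is the gradient of $\tr(M^\top M+\varrho^2I)^{1/2}$, which is the nuclear norm of $M$ stacked on $\varrho I$ and is therefore convex. We have $\|\psi\|\le1$, and the derivative $\psi'$ is positive semidefinite with norm $O(1/\varrho)$. Differentiating along the smallest singular pair shows that $\tr\,\psi'(M)\ge1/(3\varrho)$ whenever $\sigma_{\min}(M)\le\varrho$.

We introduce a cutoff in order to integrate by parts. Let $\Xi$ be the indicator that all masks have size at most $2r$, multiplied by the factors $\min\{1,(2-2a)_+\}$ as $a$ ranges over
\begin{equation}\label{eq:cut}
\frac{\|Y\|}{5\sqrt d},\qquad \frac{\sqrt d}{5\sigma_{\min}(Y)},\qquad \frac{\max_i(P_t)_{ii}}{\bar\nu},\qquad \frac{\|W_t^\top(R_t-I)W_t\|}\delta,\qquad \frac{\|E_j\|}{4c_4\tau}.
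\end{equation}
Here $t$ runs over the steps in the $T$ windows, and $j<T$. Let $\mathcal N$ be the event that all masks have size at most $2r$, the singular values of $Y$ lie in $[\sqrt d/2,2\sqrt d]$, all quantities in \eqref{eq:cut} are less than $1/2$, and \eqref{eq:window} holds. The estimates above give $\Pr[\mathcal N^c]\lesssim e^{-\ell/4}$.

Fix $Y_2$ and the data. On the closure of $\{\Xi>0\}$ all these steps are good, so the iterates and $\tilde Y_1$ are smooth functions of $Y_1$ in a neighborhood of that set. Hence the vector field $\Phi(Y_1)=\Xi\,\psi(\tilde Y_1)$, extended by zero, is Lipschitz and compactly supported. Gaussian integration by parts gives
\[
\bE\,\mathrm{div}\,\Phi=\bE\inner{Y_1,\Phi}\le k^{3/2}.
\]
On $\mathcal N$ the cutoff is locally equal to one. There, \eqref{eq:near} and $\psi'\succeq0$ imply
\[
\mathrm{div}\,\Phi\ge\tfrac12\tr\,\psi'(\tilde Y_1)\ge\frac1{6\varrho}\,\mathbf 1[\sigma_{\min}(\tilde Y_1)\le\varrho].
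\]
In general, \eqref{eq:dS} and the chain rule give, almost everywhere,
\[
|\mathrm{div}\,\Phi|\le\frac{(dm)^{O(1)}}\varrho\,\mathbf 1[\Xi>0]\,\Big(1+\sum_t\Big\|\frac{\partial P_t}{\partial Y_1}\Big\|\Big),
\]
where the sum is over the iterates in the $T$ windows. By \eqref{eq:D1}, a good step from a flat iterate multiplies the mean squared norm of a directional derivative by at most $1+O(h)$. Summing over the $k^2$ coordinate directions, we get $\bE(\mathrm{div}\,\Phi)^2\le(dm)^{O(1)}e^{O(T)}$. By Cauchy--Schwarz, the contribution of $\mathcal N^c$ to $\bE\,\mathrm{div}\,\Phi$ is at most $(dm)^{O(1)}e^{O(T)-\ell/8}$ in absolute value. This is at most $1$ if $c_3$, and then $c_0$, are large enough. We conclude that
\[
\Pr\big[\mathcal N,\ \sigma_{\min}(\tilde Y_1)\le\varrho\big]\le12\varrho k^{3/2}\lesssim d^2e^{-T/2}.
\]
This proves \eqref{eq:goal}, and with it the theorem. \qed

\end{document}
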